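# DoubleMinOver: A Short Proof of the $\mathcal O(t^{-1})$ Convergence to the Maximum Margin

Claude

*Autonomous unpublished manuscript*

keywords: maximum margin classification, perceptron, Support Vector Machine, convergence rate

***Abstract*—Martinetz, Labusch, and Schneegaß showed that the margin of the DoubleMinOver algorithm approaches the maximum margin as $\mathcal O(t^{-1})$ in the number $t$ of learning steps, and that this rate is tight. A short proof of their theorem is given. It applies the usual perceptron estimate twice, once from the start of training and once from the last step at which a certain gap was small. Support vectors, dual coefficients, and angles do not enter. The resulting bound is explicit, holds from the first step on, and needs no non-degeneracy assumption. The same two elementary lemmata yield the convergence and forgetting theorems for DoubleMaxMinOver and its soft margin version.**

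## I. Introduction

A Support Vector Machine can be trained by a rule that is hardly more complicated than the perceptron. The MinOver algorithm of Krauth and Mézard [1] repeatedly adds the worst classified pattern to the weight vector, and its margin error is $\mathcal O(t^{-1/2})$ after $t$ steps. Martinetz improved this bound to $\mathcal O(t^{-1})$ [2]. Martinetz, Labusch, and Schneegaß [3] obtained the same rate for DoubleMinOver, which includes a bias, and for DoubleMaxMinOver, which also forgets patterns. One would like the analysis of such simple rules to be simple as well.

The proof of the main result, Theorem 2 of [3], bounds the component of the weight vector perpendicular to the optimal direction. A perturbation argument first gives the slower rate for the angle. From this it is deduced that eventually only support vectors are selected. Positivity of their dual coefficients and a compactness argument on their span then provide a restoring force. The proof takes every pattern on the margin to have a positive dual coefficient, which need not be the case.

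Related bounds are known for herding and for the Frank-Wolfe method with step size $1/(t+1)$. They are easy when the target lies in the relative interior of the polytope [4], [5]. In general one can invoke the perceptron cycling theorem of Block and Levin [6], as Gelfand et al. do for herding [7]. That theorem would also settle the present problem, but it contains the whole difficulty. Harks proves a quantitative cycling theorem by constructing an invariant polytope face by face [8], and treats boundary solutions by combining it with an identification of the optimal face [9].

In this paper we do not bound the perpendicular component in order to obtain the rate. The margin only requires that one scalar gap stays bounded. We show this by restarting the perceptron estimate at the last step at which the gap was small. Since the gap is defined over all patterns, there is no need to know which of them are selected.

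The tools have precedents. The nearest point description of the maximum margin is standard [10]. Comparison with an earlier iterate is used for subgradient methods by Shamir and Zhang [11], and last visits to a level by Beretta et al. [12]. Our gap bound is analogous to bounds for constant step sizes near sharp minima [13]. Lemma 1 is a familiar fact about polytopes, related to Hoffman's bound [14]. The only result on which our convergence proofs rely is that a polytope, i.e., the convex hull of finitely many points, is an intersection of finitely many closed half-spaces [15, Theorem 1.1].

Section II contains the complete proof of the main theorem. Section III treats DoubleMaxMinOver, and Section IV kernels and soft margins.

## II. The DoubleMinOver Algorithm

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ be patterns with labels $y_i\in\{-1,1\}$, forming two nonempty, linearly separable classes $\mathcal X^+$ and $\mathcal X^-$. We put
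$$\mathcal Z:=\{\mathbf x^+-\mathbf x^-\mid \mathbf x^+\in\mathcal X^+,\ \mathbf x^-\in\mathcal X^-\}.$$
With the best choice of the bias, a normal vector $\mathbf w\ne0$ has the margin
$$\Delta(\mathbf w)=\max_b\min_i\frac{y_i(\mathbf w^T\mathbf x_i-b)}{\|\mathbf w\|}=\min_{\mathbf z\in\mathcal Z}\frac{\mathbf w^T\mathbf z}{2\|\mathbf w\|}.$$
Its maximum over $\mathbf w$ is denoted by $\Delta^*$. DoubleMinOver starts with $\mathbf w_0=0$ and iterates
$$\mathbf w_{t+1}=\mathbf w_t+\mathbf z_{\min}(t),\qquad \mathbf z_{\min}(t)\in\arg\min_{\mathbf z\in\mathcal Z}\mathbf w_t^T\mathbf z .$$
Ties may be resolved arbitrarily. We write $\Delta_t:=\Delta(\mathbf w_t)$.

### A. On the convergence of DoubleMinOver

We fix some notation and prove two lemmata, neither of which involves the learning rule.

*Notations:*

i) $R:=\max_i\|\mathbf x_i\|$ and $L:=2R$.

ii) $\mathcal P$ is the convex hull of $\mathcal Z$, and $\mathbf p$ is its point of least norm. Separability gives $\mathbf p\neq0$. For $\mathbf z\in\mathcal P$ the norm on the segment from $\mathbf p$ to $\mathbf z$ is least at $\mathbf p$. Hence
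$$\mathbf p^T(\mathbf z-\mathbf p)\ge0,\qquad\text{and therefore}\qquad\|\mathbf z-\mathbf p\|\le\|\mathbf z\|\le L. \tag{1}$$
We have $\min_{\mathbf z\in\mathcal Z}\mathbf w^T\mathbf z\le\mathbf w^T\mathbf p\le\|\mathbf w\|\|\mathbf p\|$, with equality for $\mathbf w=\mathbf p$ by (1). Thus $2\Delta^*=\|\mathbf p\|$.

iii) The *deviation* and the *gap* at step $t$ are
$$\mathbf e_t:=\mathbf w_t-t\mathbf p,\qquad g_t:=\max_{\mathbf z\in\mathcal P}\mathbf w_t^T(\mathbf p-\mathbf z)\ge0 .$$
With $\mathbf a_t:=\mathbf z_{\min}(t)-\mathbf p$ we have $g_t=-\mathbf w_t^T\mathbf a_t$.

*Lemma 1:* For each polytope $\mathcal Q$ containing $0$ there is a $\rho>0$ such that
$$\rho\,\mathbf w^T\mathbf v\le\|\mathbf v\|\max_{\mathbf q\in\mathcal Q}\mathbf w^T\mathbf q$$
for every $\mathbf w$ and every nonnegative multiple $\mathbf v$ of a point of $\mathcal Q$.

*Proof:* Describe $\mathcal Q$ by finitely many inequalities $\mathbf c_j^T\mathbf q\le\beta_j$ with $\|\mathbf c_j\|=1$. Here $\beta_j\ge0$. Choose $\rho>0$ not larger than any positive $\beta_j$. For $\mathbf v\ne0$ the point $\rho\mathbf v/\|\mathbf v\|$ satisfies the inequalities with $\beta_j=0$ because $\mathbf v$ does, and the others because its length is $\rho$. Hence it lies in $\mathcal Q$. ■

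*Lemma 2:* If $t\ge1$ and $\mathbf w_t/t\in\mathcal P$, then
$$0\le\frac{\Delta^*-\Delta_t}{\Delta^*}\le\frac{g_t+\|\mathbf e_t\|^2/(2t)}{t\,\|\mathbf p\|^2}.$$

*Proof:* By the definitions,
$$\frac{\Delta^*-\Delta_t}{\Delta^*}=\frac{g_t+\left(\|\mathbf w_t\|\|\mathbf p\|-\mathbf w_t^T\mathbf p\right)}{\|\mathbf w_t\|\|\mathbf p\|}.$$
Now use $\|\mathbf w_t\|\ge t\|\mathbf p\|$ and $\|\mathbf e_t\|^2=(\|\mathbf w_t\|-t\|\mathbf p\|)^2+2t\left(\|\mathbf w_t\|\|\mathbf p\|-\mathbf w_t^T\mathbf p\right)$. ■

The following is Theorem 2 of [3] with an explicit constant.

*Theorem 1:* Let $\rho$ be the constant of Lemma 1 for the polytope $\mathbf p-\mathcal P$. For every $t\ge1$, DoubleMinOver satisfies
$$0\le\frac{\Delta^*-\Delta_t}{\Delta^*}\le2\left(1+\frac R\rho\right)\frac{(R/\Delta^*)^2}{t}.$$
The order $t^{-1}$ is tight.

*Proof:* Fix $s\le t$, and put $\mathbf u_r:=\mathbf w_r-(r-s)\mathbf p$ for $r\ge s$. Then $\mathbf u_{r+1}=\mathbf u_r+\mathbf a_r$, and (1) gives
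$$\mathbf u_r^T\mathbf a_r\le\mathbf w_r^T\mathbf a_r=-g_r. \tag{2}$$
Hence $\|\mathbf u_{r+1}\|^2\le\|\mathbf u_r\|^2+L^2-2g_r$, which is the perceptron estimate. With $\mathbf v:=\mathbf a_s+\dots+\mathbf a_{t-1}$ we have $\mathbf u_t=\mathbf w_s+\mathbf v$, so summation yields
$$\|\mathbf w_s+\mathbf v\|^2\le\|\mathbf w_s\|^2+\sum_{r=s}^{t-1}(L^2-2g_r). \tag{3}$$

First choose $s=0$. Then (3) gives $\|\mathbf e_t\|^2\le tL^2$.

Next choose the last $s\le t$ with $g_s\le L^2/2$, which exists since $g_0=0$. Only the term $r=s$ of the sum can be positive, so the sum is at most $L^2$. Since $-\mathbf v\in(t-s)(\mathbf p-\mathcal P)$, Inequality (3) and Lemma 1 give
$$\|\mathbf v\|^2\le L^2-2\mathbf w_s^T\mathbf v\le L^2+\frac{2g_s}{\rho}\|\mathbf v\|\le L^2+\frac{L^2}{\rho}\|\mathbf v\|.$$
Thus $\|\mathbf v\|\le L+L^2/\rho$. By (2) with $r=t$,
$$g_t\le-(\mathbf w_s+\mathbf v)^T\mathbf a_t\le g_s+L\|\mathbf v\|\le\frac32L^2+\frac{L^3}{\rho}.$$
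Lemma 2 applies, since $\mathbf w_t/t$ is an average of points of $\mathcal Z$. Inserting the bounds on $\|\mathbf e_t\|^2$ and $g_t$, with $L=2R$ and $\|\mathbf p\|=2\Delta^*$, proves the inequality.

For tightness take $\mathcal X^+=\{(1,1),(-1,1)\}$ and $\mathcal X^-=\{(0,0)\}$. Then $\mathbf p=(0,1)$ and $\mathbf w_t=(k,t)$, where $|k|\le t$ and $k$ has the parity of $t$. For every odd $t$ we obtain
$$\frac{\Delta_t}{\Delta^*}=\frac{t-|k|}{\sqrt{t^2+k^2}}\le1-\frac1t .\qquad ■$$

This completes the proof of the main theorem. The following remarks recover the side results of [3] on DoubleMinOver and are not used later.

*Remark 1:* For $s=0$, Inequality (2) gives $g_t\le L\|\mathbf e_t\|\le L^2\sqrt t$. Lemma 2 then yields the bound $(R/\Delta^*)^2\left(t^{-1/2}+\frac12t^{-1}\right)$, which is exactly Theorem 1 of [3].

*Remark 2:* The rate $\mathcal O(t^{-1})$ holds for any initial vector. Replace the threshold $L^2/2$ by $\max(g_0,L^2/2)$, and the same argument bounds $g_t$. In the proof of Lemma 2 use $\|\mathbf e_t\|^2\le\|\mathbf w_0\|^2+tL^2$ and $\|\mathbf w_t\|\ge t\|\mathbf p\|-\|\mathbf w_0\|$.

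*Remark 3:* The proof in [3] also gives the rate $\mathcal O(t^{-1})$ for the angle between $\mathbf w_t$ and $\mathbf p$. Its positivity assumption places $\mathbf p$ in the relative interior of the face $\mathcal F=\{\mathbf z\in\mathcal P\mid\mathbf p^T(\mathbf z-\mathbf p)=0\}$, so that $\mathcal F$ contains a relative ball of some radius $\varepsilon>0$ around $\mathbf p$. Under this assumption the bounded gap gives the angle, too. Indeed, $t\,\mathbf p^T\mathbf a_t=-g_t-\mathbf e_t^T\mathbf a_t\le L^2\sqrt t$. As $\mathcal Z$ is finite, $\mathbf z_{\min}(t)\in\mathcal F$ from some step $s$ on. If $t>s$ and $\mathbf v=\mathbf e_t-\mathbf e_s\ne0$, then $\mathbf p^T\mathbf v=0$ and $\mathbf p-\varepsilon\mathbf v/\|\mathbf v\|\in\mathcal F$. Hence $g_t\ge\varepsilon(\|\mathbf v\|-\|\mathbf e_s\|)$, so $\mathbf e_t$ is bounded and $\mathbf w_t/t=\mathbf p+\mathcal O(t^{-1})$.

## III. DoubleMaxMinOver

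DoubleMaxMinOver keeps counters $n_i$, initially zero, with $\mathbf w_t=\sum_iy_in_i\mathbf x_i$. Let $\mathcal V_t$ be the set of stored patterns, i.e., those with $n_i>0$. Let $\mathcal Z_t\subseteq\mathcal Z$ consist of the differences of a stored positive and a stored negative pattern. The first step is that of DoubleMinOver. For $t\ge1$,
$$\mathbf w_{t+1}=\mathbf w_t+2\mathbf z_{\min}(t)-\mathbf z_{\max}(t),\qquad\mathbf z_{\max}(t)\in\arg\max_{\mathbf z\in\mathcal Z_t}\mathbf w_t^T\mathbf z .$$
The counters of the two patterns forming $\mathbf z_{\min}(t)$ rise by two, and those of the two stored patterns forming $\mathbf z_{\max}(t)$ fall by one.

The counters thus remain nonnegative integers and sum to $t$ in each class. Consequently $\mathbf w_t/t$ lies in the convex hull $\mathcal P_t\subseteq\mathcal P$ of $\mathcal Z_t$. We keep the notations of Section II.

### A. On the convergence of DoubleMaxMinOver

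Both the forgetting and the rate follow from a bound on
$$E_t:=\|\mathbf w_t\|^2-t^2\|\mathbf p\|^2=\|\mathbf e_t\|^2+2t\,\mathbf p^T\mathbf e_t. \tag{4}$$
The two terms on the right are nonnegative by (1). Inequality (6) below is a form of the estimate behind the linear convergence of pairwise Frank-Wolfe steps [16].

*Lemma 3:* There is an $M$ such that $E_t\le M$ for all $t\ge1$.

*Proof:* Put $B:=9L^2$ and
$$G_t:=\mathbf w_t^T(\mathbf z_{\max}(t)-\mathbf z_{\min}(t))=\max_{\mathbf q\in\mathcal P_t-\mathcal P}\mathbf w_t^T\mathbf q,$$
where $\mathcal P_t-\mathcal P$ is the polytope of differences. The learning step has length at most $3L$. Its inner product with $\mathbf w_t$ is $\mathbf w_t^T\mathbf z_{\min}(t)-G_t\le t\|\mathbf p\|^2+\mathbf p^T\mathbf e_t-G_t$. Since $2\mathbf p^T\mathbf e_t\le E_t/t$, we obtain
$$E_{t+1}\le E_t+E_t/t-2G_t+B. \tag{5}$$

The polytope $\mathcal P_t-\mathcal P$ contains $0$ and $\mathbf e_t/t$, and (4) gives $2\mathbf w_t^T\mathbf e_t=E_t+\|\mathbf e_t\|^2$. This has two consequences. First, $2G_t\ge E_t/t$. By (5), $E_t$ grows by at most $B$ per step, and $E_1\le B$ gives $E_t\le Bt$. Second, by Lemma 1,
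$$G_t\ge\rho'\,\frac{E_t+\|\mathbf e_t\|^2}{2\|\mathbf e_t\|}\ge\rho'\sqrt{E_t}. \tag{6}$$
One $\rho'>0$ serves for all $t$, since only finitely many polytopes $\mathcal P_t$ occur. If $\mathbf e_t=0$, then $E_t=0$ and $G_t\ge\rho'\sqrt{E_t}$ is trivial.

Now (5) gives $E_{t+1}\le E_t+2B-2\rho'\sqrt{E_t}$. Hence $E_t$ can grow only while it is below $(B/\rho')^2$, and $M:=(B/\rho')^2+B$ suffices. ■

Let $\mathbf w_*=\mathbf p/\|\mathbf p\|$, and let $b_*$ be the corresponding optimal bias. A pattern lies *on the margin* if its slack $\sigma_i:=y_i(\mathbf w_*^T\mathbf x_i-b_*)-\Delta^*\ge0$ is zero. A *dual solution* is a vector $\boldsymbol\alpha\ge0$ which sums to one in each class and satisfies $\sum_iy_i\alpha_i\mathbf x_i=\mathbf p$. Up to scale, these are the dual solutions of the Support Vector Machine [10].

*Theorem 2:* For all sufficiently large $t$, the set $\mathcal V_t$ contains only patterns on the margin, and it contains each pattern whose coefficient is positive in every dual solution.

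*Proof:* The counters sum to $t$ in each class. Hence (4) and Lemma 3 give
$$\sum_in_i\sigma_i=\mathbf w_*^T\mathbf w_t-2t\Delta^*=\frac{\mathbf p^T\mathbf e_t}{\|\mathbf p\|}\le\frac{M}{2t\|\mathbf p\|}.$$
Since the $n_i$ are nonnegative integers, eventually $n_i=0$ whenever $\sigma_i>0$.

Further, $\|\mathbf e_t\|^2\le M$ implies $\mathbf w_t/t\to\mathbf p$. If $n_i=0$ at infinitely many steps, then a limit point of $(n_1,\dots,n_N)/t$ along these steps is a dual solution with $\alpha_i=0$. ■

*Remark 4:* In [3] the set $\mathcal X_S$ of support vectors stands both for the support of the dual solution and for the patterns on the margin. When these sets agree for every dual solution, Theorem 2 says that eventually $\mathcal V_t=\mathcal X_S$, which is Theorem 3 of [3]. Some such condition is necessary. Take $\mathcal X^+=\{(0,1),(1,1)\}$ and $\mathcal X^-=\{(0,0)\}$, and resolve ties in favour of $(1,1)$. Its counter runs through $1,0,2,1,0,2,\dots$, so $\mathcal V_t$ never becomes constant.

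The rate, Theorem 4 of [3], needs no such condition.

*Theorem 3:* For DoubleMaxMinOver, $(\Delta^*-\Delta_t)/\Delta^*=\mathcal O(t^{-1})$, and this order is tight.

*Proof:* Lemma 3 gives $\|\mathbf e_t\|\le\sqrt M$. By (1), $g_t=-(t\mathbf p+\mathbf e_t)^T\mathbf a_t\le L\sqrt M$. Now apply Lemma 2. The example in the proof of Theorem 1 applies unchanged, because the two positive counters still sum to $t$. ■

## IV. Kernels and SoftDoubleMaxMinOver

For a positive semidefinite kernel $K$, the feature vectors $\boldsymbol\Phi(\mathbf x_i)$ span a Euclidean space of dimension at most $N$. Both algorithms run inside this space. Theorems 1 to 3 therefore hold whenever the feature vectors are separable.

SoftDoubleMaxMinOver, which [3] uses for 2-norm soft margins, is DoubleMaxMinOver with the kernel $K(\mathbf x_i,\mathbf x_j)+\delta_{ij}/C$ for some $C>0$. The corresponding feature vectors are $(\boldsymbol\Phi(\mathbf x_i),C^{-1/2}\mathbf f_i)$, where $\mathbf f_1,\dots,\mathbf f_N$ is the standard basis of $\mathbb R^N$. They are separated by the normal vector $(0,\sum_iy_i\mathbf f_i)$. Hence Theorems 2 and 3 hold for SoftDoubleMaxMinOver on arbitrary two-class data, with margins measured in this feature space.

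## V. Conclusions

The $\mathcal O(t^{-1})$ convergence of DoubleMinOver follows from the single estimate (3). Started at zero, it bounds the deviation by $\mathcal O(\sqrt t)$. Started at the last step with a small gap, it bounds the gap by a constant. These two bounds control the margin, so the identification of support vectors and the analysis of their dual coefficients can be omitted, and degenerate data need no separate treatment. For DoubleMaxMinOver, the boundedness of $\|\mathbf w_t\|^2-t^2\|\mathbf p\|^2$ gives both the rate and the forgetting of all patterns off the margin.
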